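\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}
\usepackage{hyperref}

\theoremstyle{remark}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\cG}{\mathcal{G}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cW}{\mathcal{W}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\In}{In}
\DeclareMathOperator{\out}{out}

\title{Wired Quantum Relay Networks:\\ The Exact Capacity Is Undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the transmission of a classical message from one sender to one destination through a finite directed acyclic network of noiseless qubit links, without pre-shared entanglement. If $\lambda$ is the minimum cut, routing achieves the rate $\lambda$, and unlimited entanglement would raise the capacity to $2\lambda$. The relays can reach rates in between by generating assistance for each other. We determine when this helps: once the nodes that cannot reach the destination are deleted, the capacity exceeds $\lambda$ if and only if every minimum cut is also crossed by a backward link. Our main result is that no algorithm can decide whether the capacity equals $2\lambda$, even when no directed path has more than six links. Thus the max-flow min-cut theorem cannot be replaced by any linear or semidefinite program that is computable from the graph. Capacity is meant in Shannon's sense, with vanishing error and arbitrary quantum operations at the relays. The proof encodes the word problem of a group in a pattern of entanglement swaps, and the converse rewires copies of a given code along a tiled sphere. By the same method, it is undecidable whether the quantum capacity of a network of noiseless qubit and bit links equals a given integer, and whether a qubit network supports several quantum unicast sessions at unit rate. These results concern exact values, with the number of relays as part of the input. Algorithmic approximation is left open.
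\end{abstract}

\section{Introduction}
\label{sec:intro}

Wired networks are the best understood relay networks. When the links are noiseless bit pipes, the capacity from one sender to one destination is the minimum cut, and routing achieves it \cite{FF,EFS}. Network coding extends the formula to multicast \cite{ACLY}. By comparison, noise makes even a single relay difficult \cite{CEG}.

Relaying over classical-quantum channels was studied by Savov et al.\ \cite{SWV}. Pereg \cite{Pereg} introduced the fully quantum relay channel, and the transmission of quantum information with a relay is treated in \cite{PDB,IP1,IP2}. Two of the three strategies in \cite{Pereg} have classical ancestors. The third, \emph{assist-forward}, spends part of the channel on creating entanglement, which then assists another hop. It is illustrated in \cite[Ex.~1]{Pereg} on a wired three-node network, where, as noted there, routing does equally well. This suggests a basic question. When does a network of perfect qubit links gain from generating its own assistance, and what is its capacity?

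Several neighboring questions have simple answers. For a quantum message, the capacity of such a network is the minimum cut $\lambda$ \cite{LOW}. For a classical message with free entanglement, it is $2\lambda$, by superdense coding \cite{BW} and the bound of Cleve et al.\ \cite{CDNT}. With free classical communication, cut formulas hold even for certain noisy links \cite{Pirandola}. Leung et al.\ \cite{LOW} proved that routing is optimal for several quantum sessions in a class of shallow networks, and suggested that this may hold in general. Hayashi \cite{Hayashi} showed that prior entanglement enables quantum network coding, and Herbert \cite{Herbert} combined network coding with superdense coding to increase classical throughput. We are not aware of an earlier determination of the unassisted capacity for a single classical message.

Negative results on computing capacities have come from two sources. The first is noise. Recent work shows that the quantum capacity of a noisy channel \cite{Qunc} and the capacity of a Gaussian relay network \cite{Wydaeghe} are uncomputable; see \cite{BMZ,Wydaeghe} for further results of this kind. The second is competition between messages. Li \cite{Li} and K\"uhne and Yashfe \cite{KY} proved undecidability results for classical multi-message network coding and for entropic matroids, and Yashfe \cite{Yashfe} extended them to limits of entropy functions. A related result for index coding appears in \cite[App.~A]{Bag}. Neither source is present in our setting. There is one message, every link is the identity channel, and an instance is just a directed graph.

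We prove that the problem is nevertheless undecidable: \emph{no algorithm can tell whether the capacity of a given qubit network equals $2\lambda$}. In other words, one cannot decide whether a network is able to supply all the entanglement assistance that it could use. The other end of the interval $[\lambda,2\lambda]$ is different, and we give a simple graph criterion for the capacity to exceed $\lambda$. Undecidability extends to the quantum capacity of repeater networks with qubit and bit links, and to the multiple-unicast problem of \cite{LOW}.

The classical undecidability results cannot simply be imported. Our relays may share entanglement, so the contents of the links need not be random variables, and the copy lemma used in \cite{Yashfe} is unavailable. Instead, we take independent copies of the relay \emph{operations} and wire them together along a tiling of the sphere. No quantum system is used twice. The chain rule for mutual information then conflicts with Euler's formula.

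Several ingredients are borrowed. The use of Kharlampovich's group \cite{Kharlampovich}, and its encoding by the linear forms of a Dowling geometry, follow \cite{KY,Yashfe}. Converting decoding constraints into unicast sessions by additive pads goes back to Dougherty and Zeger \cite{DZ}. Rewiring copies of a network is the inflation technique of causal inference \cite{WSF,QInfl}. The chain-rule step is a form of the acyclic bound for index coding \cite{BBJK} and of information causality \cite{IC}. Reductions from several sessions to one, by different mechanisms, appear in \cite{HHLK,Wydaeghe}.

Section~\ref{sec:model} describes the model and Section~\ref{sec:coding} the codes. The results are stated in Section~\ref{sec:main}, illustrated in Section~\ref{sec:examples}, and discussed in Section~\ref{sec:summary}. Appendix~\ref{app:tools} collects the tools, and Appendices~\ref{app:gain}--\ref{app:quantum} contain the proofs.

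\section{Definitions and Channel Model}
\label{sec:model}

\subsection{Notation, States, and Information Measures}
All quantum systems are finite-dimensional, and logarithms are to base $2$. We write $H(A)$ for the von Neumann entropy, $H(A|B)=H(AB)-H(B)$, $I(A;B)=H(A)-H(A|B)$, and $I(A;B|C)=H(A|C)-H(A|BC)$. Systems are \emph{independent} if their joint state is a product. For a set $\cK$ of indices, $S_{\cK}$ stands for $(S_i)_{i\in\cK}$.

\subsection{Channel Model}
\begin{definition}
A \emph{qubit network} $\cG$ is a finite directed acyclic multigraph with two distinguished nodes, Alice and Bob. The other nodes are \emph{relays}. Each link is a noiseless qubit channel. In a \emph{mixed network}, some links may instead be noiseless bit channels, i.e., completely dephasing qubit channels.
\end{definition}

A \emph{cut} is a set $\cS$ of nodes that contains Alice but not Bob. Let $f(\cS)$ be the number of links leaving $\cS$, and $b(\cS)$ the number of links entering it. We call these links forward and backward, respectively. Set
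\begin{align}
\lambda(\cG)=\min_{\cS} f(\cS)\,,\qquad
\mu(\cG)=\min_{\cS}\big[f(\cS)+b(\cS)\big]\,.
\end{align}
Both numbers can be computed in polynomial time by a maximum-flow algorithm. A network is \emph{trimmed} if every node has a directed path to Bob. Relays without such a path cannot affect his state, so deleting them changes no capacity.

\subsection{Special Cases}
Three solved cases serve as benchmarks. If all links are bit channels, the capacity is $\lambda$ \cite{FF,EFS}. For a qubit network, the quantum capacity is $\lambda$ \cite{LOW}. If the nodes of a qubit network share unlimited entanglement in advance, the classical capacity is $2\lambda$ \cite{BW,CDNT}.

\section{Coding}
\label{sec:coding}

\begin{definition}
\label{def:code}
A $(2^{nR},n)$ code uses every link $n$ times, and consists of:
\begin{itemize}
\item for each of $2^{nR}$ messages, a quantum channel from Alice's incoming systems to her outgoing systems;
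\item for each relay, a quantum channel from its incoming systems to its outgoing systems;
\item a decoding measurement on the collection $B$ of Bob's incoming systems.
\end{itemize}
The maps are applied in a topological order, and a node without incoming links prepares a state. The nodes share no entanglement in advance.
\end{definition}

The message $M$ is uniformly distributed. A rate is achievable if there are codes whose rates approach it and whose error probabilities vanish as $n\to\infty$. The \emph{capacity} $C(\cG)$ is the supremum of the achievable rates.

The \emph{quantum capacity} $Q(\cG)$ is defined likewise. Alice's encoder receives a system of dimension $2^{nR}$ that is maximally entangled with a reference $A'$. Bob applies a decoding channel, and the fidelity with the maximally entangled state must tend to $1$.

\begin{remark}
The strictly causal model of \cite{Pereg} gives the same capacities. In an acyclic network, the outputs of a node never affect its inputs. Its operations can therefore be postponed until all its inputs have arrived, which produces a code as above. Conversely, $T$ copies of such a code can be pipelined over $T+d$ blocks, where $d$ is the length of a longest path. This multiplies the rate by $T/(T+d)$ and the error probability by at most $T$.
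\end{remark}

\begin{remark}
A \emph{pair source} for two nodes is a relay with no incoming links and with one link to each of them. It is an ordinary relay. Our codes use it to distribute EPR pairs, whereas our converse bounds allow it to prepare any state.
\end{remark}

\section{Main Results}
\label{sec:main}

\subsection{When Assist-Forward Beats Routing}
We first determine the networks for which the max-flow min-cut formula remains true.

\begin{theorem}
\label{thm:gain}
Let $\cG$ be a trimmed qubit network with $N$ nodes. Then
\begin{align}
\lambda(\cG)\le C(\cG)\le \min\{2\lambda(\cG),\mu(\cG)\}\,.
\label{eq:cutset}
\end{align}
If $\mu(\cG)>\lambda(\cG)$, then
\begin{align}
C(\cG)\ge\lambda(\cG)+\frac{1}{2N+1}\,.
\label{eq:gain}
\end{align}
Hence $C(\cG)>\lambda(\cG)$ if and only if every cut with $f(\cS)=\lambda(\cG)$ has a backward link.
\end{theorem}

Appendix~\ref{app:gain} contains the proof. The upper bound in \eqref{eq:cutset} is that of Cleve et al.\ \cite{CDNT}, applied to a cut. The new part is \eqref{eq:gain}.

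\begin{remark}
An EPR pair shared by nodes $p$ and $q$ acts as a virtual link from $p$ to $q$. Node $p$ packs two message bits into its half, and so has one qubit fewer to forward. Node $q$ forwards its own half, and so has one more. The proof runs an augmenting-path argument with these virtual links.
\end{remark}

\subsection{Undecidability of the Capacity}
Our main result concerns the entanglement-assisted value $2\lambda$.

\begin{theorem}
\label{thm:main}
There is no algorithm that, given a qubit network $\cG$, decides whether
\begin{align}
C(\cG)=2\lambda(\cG)\,.
\end{align}
This holds even for networks in which every directed path has at most six links.
\end{theorem}

\begin{corollary}
\label{cor:formula}
No algorithm converts every qubit network $\cG$ into a finite linear or semidefinite program, with rational data, whose optimal value is $C(\cG)$.
\end{corollary}

By Theorem~\ref{thm:gain}, a capacity above $\lambda$ exceeds it by at least $1/(2N+1)$. There is no comparable gap at the upper end.

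\begin{corollary}
\label{cor:gap}
For every computable function $g$ from the positive integers to the positive rationals, there is a qubit network $\cG$, with $L$ links say, such that
\begin{align}
2\lambda(\cG)-g(L)<C(\cG)<2\lambda(\cG)\,.
\end{align}
\end{corollary}

The theorem and both corollaries are proved in Appendix~\ref{app:main}.

\begin{remark}
In the networks that we construct, the message travels along $\lambda$ disjoint branches of three hops each. The remaining relays never see it, and in a classical network they would be useless. Here they supply the entanglement that doubles the rate of each branch. Part of that entanglement has to be swapped, and the outcomes of the Bell measurements must then pass through shared bottlenecks to the right places. A single message thus gives rise to many competing sessions.
\end{remark}

\subsection{Quantum Information}
The same obstruction appears for quantum messages, once there are bit links or several sessions.

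\begin{theorem}
\label{thm:quantum}
The following problems are undecidable.
\begin{enumerate}
\item[(a)] Given a mixed network $\cG$ and an integer $k$, decide whether $Q(\cG)=k$.
\item[(b)] Given a directed acyclic network of noiseless qubit links with $k$ sender--receiver pairs, where $k$ is part of the input, decide whether the rate tuple $(1,\ldots,1)$ is achievable for quantum information, with fidelity tending to $1$ and no free assistance.
\end{enumerate}
\end{theorem}

See Appendix~\ref{app:quantum} for the proof. Part (b) is the unassisted $k$-pair problem of \cite{LOW}. That routing can be suboptimal there is already seen by attaching pair sources to the entanglement-assisted butterfly code of \cite{LOW}. Part (b) shows that no decidable description can take the place of routing.

\section{Examples}
\label{sec:examples}

In the three-node network of \cite[Ex.~1]{Pereg}, neither cut has a backward link. By Theorem~\ref{thm:gain}, routing is optimal for that topology, whatever the link multiplicities. A second relay changes this.

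\begin{example}[Assistance is necessary]
Take two relays, $x$ and $y$. There are two links from Alice to $x$ and two from $y$ to Bob. There are single links from Alice to $y$, from $y$ to $x$, and from $x$ to Bob. The only minimum cut is $\{\text{Alice},x\}$, and $y\to x$ crosses it backward. Here $\lambda=2$ and $\mu=3$.

Relay $y$ forwards one message bit and distributes an EPR pair between $x$ and Bob. Relay $x$ uses the pair to send two further bits. Hence $C=3$.
\end{example}

\begin{example}[The cut bound is not tight]
Take three links for each of Alice$\,\to\,$Bob, Alice$\,\to x$, $y\to x$, and $y\to\,$Bob, and one link from $x$ to Bob. Then $\lambda=4$ and $\mu=6$, so \eqref{eq:cutset} gives $C\le 6$.

The qubits that Bob receives from $y$ are independent of the message and of the direct transmission, taken together. The direct transmission carries at most $3n$ bits, and the $n$ qubits from $x$ add at most $2n$. Thus $C\le5$. Superdense coding from $x$ to Bob attains this value.
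\end{example}

\section{Summary and Discussion}
\label{sec:summary}

\subsection{Wired quantum relay networks}
For a network of perfect qubit links, the quantum capacity and the entanglement-assisted classical capacity are given by the minimum cut. The unassisted classical capacity lies between them. Whether it meets the lower value can be decided by two maximum-flow computations. Whether it meets the upper value is undecidable. The difficulty comes entirely from assistance that the network generates for itself, which is the mechanism behind the assist-forward strategy of \cite{Pereg}.

\subsection{Limitations}
Theorem~\ref{thm:main} concerns equality with a threshold. It does not exclude an algorithm that approximates $C(\cG)$ to any prescribed accuracy, and we do not know whether one exists. Our networks have an unbounded number of relays, including relays that Alice cannot reach. We make no claim for a fixed topology with varying link multiplicities, or for networks in which Alice is the only node without incoming links.

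\subsection{Quantum repeaters}
Repeater capacities are often studied with free classical communication \cite{Pirandola}. Theorem~\ref{thm:quantum}(a) shows how much depends on this convention. If the classical messages for entanglement swapping must travel over finite links of the network, the exact capacity is undecidable even when every link is perfect.

\appendices

\section{Information Theoretic and Algebraic Tools}
\label{app:tools}

\subsection{Entropy Inequalities}
Besides the chain rule and data processing, we use the following standard facts \cite{Wilde}.
\begin{itemize}
\item $I(A;B|C)\le 2\log\dim A$. If $A$ is classical, then $I(A;B)\le\min\{H(A),H(B)\}$.
\item If the state of $AB$ is separable, then $H(A)\le H(AB)$.
\item The Araki--Lieb inequality gives $H(A)+H(A|B)\ge0$, and hence
\begin{align}
I(A;B)\ge -2H(A|B)\,.
\label{eq:AL}
\end{align}
\item If $I(M;B)\le nc$ for all codes and all $n$, then $C\le c$, by Fano's inequality. Similarly, if $-H(A'|B)\le nc$ for all quantum codes, then $Q\le c$.
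\end{itemize}

\subsection{Groups}
We rely on two published results.
\begin{itemize}
\item There is a finitely presented solvable group $\Gamma_0$ whose word problem is undecidable \cite{Kharlampovich}.
\item Solvable groups satisfy the F{\o}lner condition \cite[Ch.~4]{CC}. That is, if $\Delta$ is solvable, $\Sigma\subseteq\Delta$ is finite, and $\varepsilon>0$, then some finite nonempty $\Omega\subseteq\Delta$ has $|\Sigma\Omega|\le(1+\varepsilon)|\Omega|$.
\end{itemize}

\begin{lemma}
\label{lem:group}
There exist a group $\Gamma$, a homomorphism from $\Gamma$ to a solvable group $\Delta$, a finite set $\Sigma\subseteq\Gamma$ that contains $1$ and is closed under inversion, and a computable sequence of words over $\Sigma$, each of length at least $2$, with the following properties.
\begin{enumerate}
\item[(i)] Every word in the sequence either equals $1$ in $\Gamma$, in which case we call it \emph{trivial}, or has an image of infinite order in $\Delta$.
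\item[(ii)] The set of indices of the trivial words is recursively enumerable but undecidable.
\item[(iii)] If $w$ is trivial and has length $m$, then for some $\ell>m$ the word $w1^{\ell-m}$ can be transformed into $1^\ell$ by finitely many \emph{moves}. A move replaces two adjacent letters $(a,b)$ by $(c,1)$, or conversely, where $a,b,c\in\Sigma$ and $ab=c$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Gamma=\Gamma_0*\langle z\rangle$ be the free product with an infinite cyclic group. It is finitely presented. Let $\Delta=\mathbb{Z}[\Gamma_0]\rtimes\Gamma_0$, where $\Gamma_0$ acts by left translation on the free abelian group with basis $\{[g]:g\in\Gamma_0\}$. This group is solvable. Map $\Gamma$ to $\Delta$ by the identity on $\Gamma_0$ and $z\mapsto[1]$.

As $g$ runs over all words in the generators of $\Gamma_0$ and their inverses, take the words $gzg^{-1}z^{-1}$. If $g=1$ in $\Gamma_0$, this word is trivial. Otherwise its image is $[g]-[1]$, which has infinite order. This proves (i) and (ii).

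Let $\Sigma$ consist of $1$, the generators of $\Gamma$, the values of all prefixes of its defining relators, and the inverses of these elements. Consider the semigroup presented by the generators $\Sigma$ and all true relations $ab=c$ among them. It has an identity and inverses, so it is a group. The prefix relations express each letter through the original generators and imply each defining relator. This group is therefore $\Gamma$.

Consequently, a trivial word can be turned into the one-letter word $1$ by replacements $ab\leftrightarrow c$. Choose $\ell$ larger than all the lengths that occur, and pad the words with $1$'s. The move $(1,b)\leftrightarrow(b,1)$ carries a padding letter to any position, so each replacement can be performed by moves. This proves (iii).
\end{proof}

\section{Proof of Theorem~\ref{thm:gain} (Gain over Routing)}
\label{app:gain}

\subsection{Cut Bounds}
Routing along $\lambda$ link-disjoint paths gives $C\ge\lambda$. For the converse, fix a code and a cut $\cS$. Replace each operation by an isometry whose environment stays at its node. Let $W$ denote everything currently held outside $\cS$. Initially $W$ is trivial, and local isometries change neither $H(W)$ nor $I(M;W)$.

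A qubit that crosses the cut in either direction increases $H(W)$ by at most $1$. A forward qubit increases $I(M;W)$ by at most $2$, and a backward qubit does not increase it. Since $I(M;W)\le H(W)$, we obtain
\begin{align}
I(M;B)\le n\min\{2f(\cS),\,f(\cS)+b(\cS)\}\,.
\end{align}
This proves \eqref{eq:cutset}. The argument does not require $\cG$ to be trimmed.

\subsection{An Augmenting Path}
Suppose that $\mu>\lambda$. Fix $\lambda$ link-disjoint directed paths from Alice to Bob. Call their links and nodes \emph{busy}, and all other links \emph{idle}.

For a busy node $v$, put $\alpha(v)=v$. For any other node $v$, choose a directed path to Bob, and let $\alpha(v)$ be its first busy node. In both cases $v$ reaches $\alpha(v)$ using only idle links. Hence, for every idle link $u\to v$, the node $u$ can distribute an EPR pair between $\alpha(u)$ and $\alpha(v)$ over idle links.

Form an auxiliary directed graph on the busy nodes. It contains the reverse of every busy link. For every idle link $u\to v$, it also contains the two \emph{virtual} arcs $\alpha(u)\to\alpha(v)$ and $\alpha(v)\to\alpha(u)$.

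We claim that Bob is reachable from Alice in this graph. If not, let $\cS_0$ be the set of reachable nodes, and consider the cut $\cS=\{v:\alpha(v)\in\cS_0\}$. No idle link crosses it in either direction, and no busy link enters it. Each of the $\lambda$ paths therefore crosses it exactly once. Thus $f(\cS)+b(\cS)=\lambda$, contrary to $\mu>\lambda$.

Fix a simple auxiliary path from Alice to Bob. It has $r\le N-1$ virtual arcs.

\subsection{Code Construction}
Set $n=2N+1$. Give each busy link the load $n$, or $n-1$ if the auxiliary path uses its reverse. Give each virtual arc of the path the load $1$. These loads form a flow of value $n\lambda+1$. For each of the $r$ virtual arcs, distribute an EPR pair between its endpoints. This puts at most $2r\le n$ qubits on any idle link.

The busy links carry one-qubit \emph{items}, each of which is a plain message bit or half of one of the pairs. Alice starts with $n\lambda+1$ plain bits. Each busy node other than Bob acts as follows.
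\begin{enumerate}
\item If it is the tail of a virtual arc of the path, it encodes two plain bits into its half of the pair by superdense coding. It replaces these two items by that half.
\item If it is the head of such an arc, it adds its half of the pair to its items.
\item It forwards its items over its outgoing busy links, according to their loads and in a fixed order.
\end{enumerate}
Flow conservation gives the right number of items in the last step. The first step is possible because the node starts with at least $n-1$ items, of which at most $2r$ are halves, and $n-1-2r\ge2$.

Bob ends up with all the remaining plain bits and with both halves of every pair. He recovers $n\lambda+1$ bits without error, which proves \eqref{eq:gain}. Finally, $\mu=\lambda$ holds exactly when some cut has $f(\cS)=\lambda$ and $b(\cS)=0$. \qed

\section{Proof of Theorem~\ref{thm:main} (Undecidability)}
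\label{app:main}

We associate a network with a finite system of inference rules. A solution of the system gives a code, and a suitable unfolding of the system gives a converse. We then associate with each word a system that has nearly perfect solutions if the word is nontrivial, and a suitable unfolding if it is trivial.

\subsection{Network Construction}

\begin{definition}
A \emph{rule system} $\Theta$ consists of finite sets $\cP$ of \emph{seeds}, $\cE$ of \emph{variables}, and $\cR$ of \emph{rules}. Each variable $e$ has a nonempty support $\supp(e)\subseteq\cP$. Each seed $p$ has a designated variable $e_p$, with support $\{p\}$. A rule $r$ has the form $\In(r)\Rightarrow\out(r)$, where $\In(r)\subseteq\cE$ and $\out(r)\in\cE\setminus\In(r)$.

Let $1\le n'\le n$. An \emph{$(n',n)$-solution} assigns to each variable $e$ a function $y_e\in\mathbb{F}_2^{2n}$ of the vectors $x_p\in\mathbb{F}_2^{2n'}$, $p\in\supp(e)$. It is required that $y_{e_p}$ determines $x_p$ for every seed $p$, and that $(y_e)_{e\in\In(r)}$ determines $y_{\out(r)}$ for every rule $r$.
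\end{definition}

The \emph{sessions} of $\Theta$ are its seeds and its rules. Write $\cJ=\cP\sqcup\cR$ and $k=|\cJ|$. Define
\begin{align}
\cW(e)&=\supp(e)\cup\{r\in\cR:\out(r)=e\}\,,\\
\cL(p)&=\{e_p\}\,,\qquad \cL(r)=\In(r)\cup\{\out(r)\}\,,\\
\cK(j)&=\{r\in\cR\setminus\{j\}:\out(r)\in\cL(j)\}\,.
\end{align}
The sessions in $\cW(e)$ write on the variable $e$. Session $j$ listens to the variables in $\cL(j)$, and has side information from the sessions in $\cK(j)$.

The qubit network $\cG(\Theta)$ has relays $a_j,b_j,c_j$ for each session $j$, and $u_e,v_e$ for each variable $e$. They are joined as follows.
\begin{center}
\begin{tabular}{lcl}
Link & Multiplicity & Present for\\ \hline
Alice $\to b_j$ & 2 & $j\in\cJ$\\
$b_j\to c_j$ & 1 & $j\in\cJ$\\
$c_j\to$ Bob & 1 & $j\in\cJ$\\
$a_j\to u_e$ & 2 & $j\in\cW(e)$\\
$u_e\to v_e$ & 1 & $e\in\cE$\\
$v_e\to b_j$ & 2 & $e\in\cL(j)$\\
$a_i\to b_j$ & 2 & $i\in\cK(j)$
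\end{tabular}
\end{center}
In addition, there is a separate pair source for each of the pairs $(a_j,b_j)$, $(a_j,c_j)$, $(c_j,\text{Bob})$, and $(u_e,v_e)$. See Figure~\ref{fig:net}.

\begin{figure}[tb]
\centering
\begin{tikzpicture}[>=stealth,
 nd/.style={draw,rounded corners,minimum size=6mm},
 src/.style={circle,fill,inner sep=1.6pt}]
\node[nd] (Al) at (0,0) {Alice};
\node[nd] (b) at (4.5,0) {$b_j$};
\node[nd] (c) at (8.5,0) {$c_j$};
\node[nd] (Bo) at (11.5,0) {Bob};
\node[nd] (a) at (6.5,3.2) {$a_j$};
\node[nd] (u) at (3.2,3.2) {$u_e$};
\node[nd] (v) at (1.6,1.6) {$v_e$};
\node[nd] (ai) at (4,1.9) {$a_i$};
\node[src] (s1) at (5.7,1.5) {};
\node[src] (s2) at (7.7,1.7) {};
\node[src] (s3) at (10,1.3) {};
\node[src] (s4) at (1.2,3.2) {};
\draw[->,double] (Al)--(b);
\draw[->] (b)--node[below]{$Z_j$}(c);
\draw[->] (c)--node[below]{$D_j$}(Bo);
\draw[->,double] (a)--node[above]{$X_{j,e}$}(u);
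\draw[->] (u)--node[right]{$Y_e$}(v);
\draw[->,double] (v)--(b);
\draw[->,double] (ai)--(b);
\draw[->] (s1)--(a); \draw[->] (s1)--node[right]{$G_j$}(b);
\draw[->] (s2)--(a); \draw[->] (s2)--node[right]{$T_j$}(c);
\draw[->] (s3)--(c); \draw[->] (s3)--node[above right]{$E_j$}(Bo);
\draw[->] (s4)--(u); \draw[->] (s4)--node[left]{$F_e$}(v);
\end{tikzpicture}
\caption{One branch of $\cG(\Theta)$, with one of the variables that it listens to and one source $a_i$ of side information. Dots are pair sources, and double arrows are double links. The labels name the systems used in the converse.}
\label{fig:net}
\end{figure}

The network is acyclic, and its longest paths have the six-link form
\[
\text{pair source}\to a_i\to u_e\to v_e\to b_j\to c_j\to\text{Bob}\,.
\]
There are $k$ link-disjoint paths from Alice to Bob, and the cut formed by Alice and all the $b_j$ has $k$ forward links. Hence $\lambda=k$, and $C(\cG(\Theta))\le2k$ by \eqref{eq:cutset}.

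\subsection{Code Construction}

\begin{lemma}
\label{lem:code}
If $\Theta$ has an $(n',n)$-solution, then $C(\cG(\Theta))\ge 2kn'/n$.
\end{lemma}

\begin{proof}
We give a zero-error code of length $n$. The sources for $(u_e,v_e)$ distribute $n$ EPR pairs each, and the other pair sources distribute $n'$ each.

\emph{1) Swapping.} Relay $a_j$ performs $n'$ Bell measurements, each on one qubit from either of its two sources. Call the outcome $x_j\in\mathbb{F}_2^{2n'}$. Now $b_j$ and $c_j$ share $n'$ EPR pairs, up to a Pauli operator at $b_j$ that is determined by $x_j$. Relay $a_j$ sends $x_j$ in the computational basis over each of its outgoing double links.

\emph{2) Bottlenecks.} Relay $u_e$ computes
\begin{align}
t_e=y_e+\sum_{r:\,\out(r)=e}x_r\ \in\mathbb{F}_2^{2n}\,,
\end{align}
where each $x_r$ is padded with zeros. It sends $t_e$ to $v_e$ by superdense coding, and $v_e$ forwards it over each of its double links.

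\emph{3) Correction.} Relay $b_j$ knows $t_e$ for $e\in\cL(j)$, and removes from these vectors all the terms $x_r$ with $r\in\cK(j)$. If $j$ is a seed, it is left with $y_{e_j}$, which determines $x_j$. If $j$ is a rule, it is left with $(y_e)_{e\in\In(j)}$ and $y_{\out(j)}+x_j$. It computes $y_{\out(j)}$ from the former, and again obtains $x_j$. It then undoes the Pauli operator.

\emph{4) Transmission.} Alice sends $2n'$ message bits to each $b_j$. Superdense coding carries them from $b_j$ to $c_j$, and then from $c_j$ to Bob.
\end{proof}

\subsection{Converse: From One Message to Every Session}

Fix an arbitrary code of length $n$ for $\cG(\Theta)$, and name the systems as in Figure~\ref{fig:net}. Thus $Z_j$ and $D_j$ are sent over $b_j\to c_j$ and $c_j\to\text{Bob}$. The system $T_j$ reaches $c_j$ from the source for $(a_j,c_j)$, and $E_j$ reaches Bob from the source for $(c_j,\text{Bob})$. Let $V_j$ denote everything that $b_j$ receives, except for Alice's transmission. The state of $T_jV_j$ does not depend on the message.

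The next lemma shows that joint decoding cannot make up for a failed swap.

\begin{lemma}
\label{lem:local}
If $I(M;B)=n(2k-\delta)$, then
\begin{align}
I(T_j;V_j)\ge2n(1-\delta)\quad\text{for every }j\in\cJ\,.
\label{eq:local}
\end{align}
\end{lemma}

\begin{proof}
We have $B=D_{\cJ}E_{\cJ}$. Fix $j$, and put $\cJ'=\cJ\setminus\{j\}$. The sources of $E_{\cJ'}$ have no path to $c_j$, so $E_{\cJ'}$ is independent of $MD_jE_j$. Since $D_{\cJ'}$ consists of $n(k-1)$ qubits,
\begin{align}
I(M;B)=I(M;D_jE_j)+I(M;D_{\cJ'}|D_jE_{\cJ})\le I(M;D_jE_j)+2n(k-1)\,.
\end{align}
The pair $D_jE_j$ is obtained from $Z_jT_j$ by a fixed channel, and $T_j$ is independent of $M$. Therefore,
\begin{align}
n(2-\delta)\le I(M;Z_jT_j)=I(M;Z_j|T_j)\le n-H(Z_j|T_jM)\,.
\end{align}
Hence $H(Z_j|T_j)\le-n(1-\delta)$ for some value of the message. For this value, \eqref{eq:AL} gives $I(T_j;Z_j)\ge2n(1-\delta)$.

Alice has no incoming links. Once the message is fixed, her transmission is independent of $T_jV_j$, so $Z_j$ is obtained from $V_j$ by a channel. Data processing now gives \eqref{eq:local}.
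\end{proof}

\subsection{Converse: Unfolding}

\begin{definition}
An \emph{unfolding} of $\Theta$ is a rule system $\widetilde\Theta$ together with a map $\pi$ that takes its seeds, variables, and rules to those of $\Theta$, subject to the following conditions.
\begin{enumerate}
\item[(U1)] The map $\pi$ takes $\supp(e)$ bijectively onto $\supp(\pi(e))$, and $\In(r)$ bijectively onto $\In(\pi(r))$. Moreover, $\pi(e_p)=e_{\pi(p)}$ and $\pi(\out(r))=\out(\pi(r))$.
\item[(U2)] Distinct variables whose supports intersect have distinct images.
\item[(U3)] For every rule $r$, the map $\pi$ is injective on $\bigcup_{e\in\cL(r)}\supp(e)$.
\item[(U4)] The rules can be listed as $r_1,r_2,\ldots$ so that $\out(r_i)\notin\cL(r_l)$ whenever $l<i$.
\end{enumerate}
The unfolding is \emph{deficient} if it has more sessions than variables, i.e., $|\widetilde\cJ|>|\widetilde\cE|$.
\end{definition}

\begin{lemma}
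\label{lem:unfold}
If the relay operations satisfy \eqref{eq:local}, then every unfolding satisfies
\begin{align}
(1-\delta)\,|\widetilde\cJ|\le|\widetilde\cE|\,.
\end{align}
\end{lemma}

\begin{proof}
\emph{1) Stations and gates.} The \emph{station} of session $j$ is the relay $a_j$ together with its two pair sources. It has no input, and it prepares a state $\sigma_j$ of the following systems:
\begin{itemize}
\item $T_j$, and the system $G_j$ that the source for $(a_j,b_j)$ sends to $b_j$;
\item the collection $S_j$ of all systems that $a_j$ sends directly to relays $b_i$;
\item the systems $X_{j,e}$ that $a_j$ sends to the relays $u_e$.
\end{itemize}
Put $O_j=T_jG_jS_j$. The systems $T_j$ and $G_j$ are independent, because they come from different sources and $a_j$ does not act on them.

The \emph{gate} of variable $e$ is the relay $u_e$ together with its pair source. It is a channel from $(X_{j,e})_{j\in\cW(e)}$ to $Y_eF_e$. Here $Y_e$ consists of the $n$ qubits sent over $u_e\to v_e$, and $F_e$ is sent from the source to $v_e$.

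The system $V_j$ is obtained from $G_jS_{\cK(j)}Y_{\cL(j)}F_{\cL(j)}$ by a channel. Thus \eqref{eq:local} implies
\begin{align}
I\big(T_j;G_jS_{\cK(j)}Y_{\cL(j)}F_{\cL(j)}\big)\ge2n(1-\delta)\,.
\label{eq:cone}
\end{align}
The state in \eqref{eq:cone} depends only on the gates in $\cL(j)$ and on the stations that feed them, which include station $j$.

\emph{2) A new experiment.} Prepare the following stations independently:
\begin{itemize}
\item for each seed $p$ of $\widetilde\Theta$, a copy of $\sigma_{\pi(p)}$, called station $p$;
\item for each variable $e$ of $\widetilde\Theta$ and each rule $r$ of $\Theta$ with $\out(r)=\pi(e)$, a copy of $\sigma_r$, called station $(e,r)$.
\end{itemize}
For each variable $e$ of $\widetilde\Theta$, apply a fresh copy of the gate of $\pi(e)$. Its inputs are the outputs $X_{\pi(p),\pi(e)}$ of the stations $p\in\supp(e)$, and the outputs $X_{r,\pi(e)}$ of the stations $(e,r)$. By (U1), these are exactly the inputs that the gate expects. By (U2), no system is used twice. Unused $X$-systems are discarded.

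Identify each rule $r$ of $\widetilde\Theta$ with the station $(\out(r),\pi(r))$. By (U4), distinct rules have distinct conclusions, so distinct sessions of $\widetilde\Theta$ are distinct stations. For a session $j$ of $\widetilde\Theta$, let $\cK^*(j)$ be the set of stations $(e,r)$ with $e\in\cL(j)$, other than $j$ itself.

By (U1) and (U3), the gates in $\cL(j)$ and the stations feeding them correspond one-to-one, with the same wiring, to those of session $\pi(j)$ in the original network. All other gates act on systems that are traced out of \eqref{eq:cone}. Hence \eqref{eq:cone} holds in the new experiment for every $j\in\widetilde\cJ$, with $\cK^*(j)$ in place of $\cK(j)$.

\emph{3) Counting.} Order the stations as follows: first those that are not sessions of $\widetilde\Theta$, then $r_1,r_2,\ldots$, and finally the seeds. By (U4), every station in $\cK^*(j)$ precedes $j$.

Let $O$, $Y$, and $F$ collect all the systems of the respective kind, and let $O_{<i}$ collect the $O$-systems of the stations before $i$. The systems $O_i$ and $F$ are mutually independent, since they are prepared separately and no gate operation acts on them. As $Y$ consists of $n|\widetilde\cE|$ qubits,
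\begin{align}
2n|\widetilde\cE|\ \ge\ I(O;Y|F)&=I(O;YF)=\sum_i I(O_i;YFO_{<i})
\label{eq:count}\\
&\ge\sum_{j\in\widetilde\cJ}I(T_j;YFO_{<j}|G_j)\nonumber\\
&=\sum_{j\in\widetilde\cJ}I(T_j;G_jYFO_{<j})\ \ge\ 2n(1-\delta)\,|\widetilde\cJ|\,.\nonumber
\end{align}
The second line uses data processing and the chain rule. The third uses $I(T_j;G_j)=0$ and then \eqref{eq:cone}, since $O_{<j}$ contains $S_{\cK^*(j)}$.
\end{proof}

Suppose that $\Theta$ has a deficient unfolding with $K$ sessions. Then Lemmas~\ref{lem:local} and \ref{lem:unfold} give $(1-\delta)K\le K-1$, that is, $\delta\ge1/K$, for every code of every length. Therefore,
\begin{align}
C(\cG(\Theta))\le2k-\frac1K\,.
\label{eq:deficit}
\end{align}

\subsection{The Rule System of a Word}

Let $w=w_1\cdots w_m$ be a word from Lemma~\ref{lem:group}. The system $\Theta_w$ has the seeds $1,\ldots,2m+26$. Besides the variables $e_p$, it has a variable $\langle p,a,q\rangle$ with support $\{p,q\}$ for all distinct seeds $p,q$ and all $a\in\Sigma$. We identify $\langle p,a,q\rangle$ with $\langle q,a^{-1},p\rangle$.

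A \emph{loop} with label $a_1\cdots a_t$ consists of distinct seeds $p_0,\ldots,p_{t-1}$ and the variables $\langle p_{i-1},a_i,p_i\rangle$, $1\le i\le t$, where $p_t=p_0$. There are three kinds of rules.
\begin{enumerate}
\item[(R1)] $\{e_p,\langle p,a,q\rangle\}\Rightarrow e_q$, for all $p\ne q$ and $a\in\Sigma$.
\item[(R2)] For every loop of length $4$ whose label equals $1$ in $\Gamma$, any three of its variables imply the fourth.
\item[(R3)] For every loop of length $2m$ with label $w1^m$, the set of its variables implies $e_{p_0}$.
\end{enumerate}
The quadruples in $\Sigma^4$ with product $1$ form a fixed finite table that does not depend on $w$. Hence $\Theta_w$ and $\cG(\Theta_w)$ are computable from $w$.

\begin{lemma}
\label{lem:nontrivial}
If $w$ is not trivial, then $\Theta_w$ has $(n',n)$-solutions with $n'/n$ arbitrarily close to $1$.
\end{lemma}

\begin{proof}
We use the same letters for elements of $\Gamma$ and their images in $\Delta$. The group acts on the finitely supported functions $x:\Delta\to\mathbb{F}_2^2$ by $(gx)(h)=x(g^{-1}h)$. Choose a finite nonempty $\Omega\subseteq\Delta$ with $|\Sigma\Omega|\le(1+\varepsilon)|\Omega|$. Put $n'=|\Omega|$ and $n=|\Sigma\Omega|$.

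Regard each $x_p$ as a function supported in $\Omega$, and define
\begin{align}
y_{e_p}=x_p\,,\qquad y_{\langle p,a,q\rangle}=x_p-ax_q\quad(p<q)\,.
\end{align}
These functions are supported in $\Sigma\Omega$, so each is described by $2n$ bits. Since $x_q-a^{-1}x_p=-a^{-1}(x_p-ax_q)$, knowing $y_{\langle p,a,q\rangle}$ is equivalent to knowing $x_p-ax_q$ for either order of $p$ and $q$. The rules (R1) follow at once.

Along any loop, we have the telescoping identity
\begin{align}
\sum_{i=1}^{t}a_1\cdots a_{i-1}\big(x_{p_{i-1}}-a_ix_{p_i}\big)=x_{p_0}-a_1\cdots a_t\,x_{p_0}\,.
\end{align}
For (R2), the right-hand side vanishes, so any three of the terms determine the fourth. For (R3), the variables determine $x_{p_0}-wx_{p_0}$.

It remains to see that the linear map $x\mapsto x-wx$ is injective. If $x=wx$, the support of $x$ is a finite set that is invariant under left multiplication by $w$. Since $w$ has infinite order in $\Delta$, that set is empty.
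\end{proof}

\begin{lemma}
\label{lem:trivial}
If $w$ is trivial, then $\Theta_w$ has a deficient unfolding.
\end{lemma}

\begin{proof}
We build a van Kampen diagram of bounded degree and close it up into a sphere.

\emph{1) A labeled grid.} By Lemma~\ref{lem:group}(iii), there are words $s^0=w1^{\ell-m},s^1,\ldots,s^\tau=1^\ell$ such that consecutive words are equal or differ by one move. By repeating the last word, we may assume $\tau\ge2$.

Consider the square grid with vertices $(t,i)$, where $0\le t\le\tau$ and $0\le i\le\ell$. Label the edge from $(t,i-1)$ to $(t,i)$ by the letter $s^t_i$. Label the edge from $(t,i)$ to $(t+1,i)$ by
\begin{align}
h^t_i=(s^t_1\cdots s^t_i)^{-1}(s^{t+1}_1\cdots s^{t+1}_i)\,.
\end{align}
An edge traversed backward carries the inverse label.

We have $h_i^t=1$, except between the two letters of a move $(a,b)\leftrightarrow(c,1)$, where $h_i^t=b^{\pm1}$. So all labels lie in $\Sigma$. The identity $s^t_ih^t_i=h^t_{i-1}s^{t+1}_i$ shows that the label around each square equals $1$. Every boundary edge has label $1$, apart from the first $m$ edges of the top row, which spell $w$.

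\emph{2) A sphere.} Take a second grid of the same size, with all labels equal to $1$. Glue the two grids along their boundaries, leaving unglued the first $m$ top edges and the $m-1$ vertices between them. The result is a connected graph embedded in the sphere. It is simple, because $m,\ell,\tau\ge2$, and its degrees are at most $5$.

Its faces are the squares of the two grids and one further face, the \emph{slit}. The slit is bounded by a cycle of length $2m$ whose label, read from the corner $p_0=(0,0)$, is $w1^m$. Let $N_0$, $N_1$, and $N_2$ be the numbers of vertices, edges, and faces.

\emph{3) Seeds and variables.} Color the $2m$ vertices of the slit with the distinct colors $1,\ldots,2m$. Color the other vertices greedily with the remaining $26$ colors, so that distinct vertices at distance at most $2$ have different colors. This is possible because each vertex has at most $25$ others within that distance.

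The seeds of $\widetilde\Theta$ are the vertices, and $\pi$ maps each to its color. There is a variable $e_p$ for every vertex $p$, and a variable for every edge, supported on its two endpoints. An edge from $p$ to $q$ with label $a$ is mapped to $\langle\pi(p),a,\pi(q)\rangle$.

The neighbors of a vertex have distinct colors, which gives (U2). Also, the vertices of any face or edge have distinct colors. This gives (U1) and (U3) for the rules that we now define.

\emph{4) Rules.} Choose a spanning tree of the graph, rooted at $p_0$. By planar duality, the edges outside this tree form a spanning tree of the dual graph, which we root at the slit. List the rules in three groups.
\begin{itemize}
\item For each square, in order of decreasing depth in the dual tree, the edge joining it to its parent is implied by its other three edges. The image is a rule (R2).
\item The edges of the slit imply $e_{p_0}$. The image is a rule (R3).
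\item For each vertex $q\ne p_0$, in order of increasing depth in the spanning tree, $e_q$ is implied by $e_p$ and the edge $pq$, where $p$ is the parent of $q$. The image is a rule (R1).
\end{itemize}
The conclusion of a square appears only in its own rule and in the later rule of its parent face. A variable $e_q$ appears only in the rule that derives it and in the later rules of the children of $q$. Thus (U4) holds.

There are $N_0+N_1$ variables, $N_0$ seeds, and $N_2+N_0-1$ rules. By Euler's formula,
\begin{align}
|\widetilde\cJ|-|\widetilde\cE|=N_0-N_1+N_2-1=1\,.
\end{align}
Hence the unfolding is deficient.
\end{proof}

\subsection{Conclusion}
Write $\cG_w=\cG(\Theta_w)$, and recall that $\lambda(\cG_w)=k$. If $w$ is not trivial, Lemmas~\ref{lem:nontrivial} and \ref{lem:code} give $C(\cG_w)=2k$. If $w$ is trivial, Lemma~\ref{lem:trivial} and \eqref{eq:deficit} give $C(\cG_w)<2k$. An algorithm as in Theorem~\ref{thm:main} would therefore contradict Lemma~\ref{lem:group}(ii). \qed

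\begin{proof}[Proof of Corollary~\ref{cor:formula}]
The assertion that the optimal value of such a program equals a given integer is a first-order sentence over the ordered field of real numbers. Such sentences are decidable \cite{Tarski}, so the conversion would contradict Theorem~\ref{thm:main}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:gap}]
Suppose that the claim fails for some $g$, and let $L$ be the number of links of $\cG_w$. Then $C(\cG_w)\le2k-g(L)$ for every trivial $w$. By Lemmas~\ref{lem:code} and \ref{lem:nontrivial}, a word $w$ in the sequence is then nontrivial if and only if $\Theta_w$ has an $(n',n)$-solution with $2kn'/n>2k-g(L)$.

Solutions are finite tables, which can be enumerated and checked. So the indices of the nontrivial words would be recursively enumerable, as are those of the trivial words. This contradicts Lemma~\ref{lem:group}(ii).
\end{proof}

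\section{Proof of Theorem~\ref{thm:quantum} (Quantum Information)}
\label{app:quantum}

\subsection{Mixed Networks}
Given a rule system $\Theta$, keep the relays $a_j,b_j,u_e,v_e$ and the pair sources for $(a_j,b_j)$. Make each of the connections $a_j\to u_e$, $u_e\to v_e$, $v_e\to b_j$, and $a_i\to b_j$ of $\cG(\Theta)$ a pair of \emph{bit} links. For every $j$, add a pair source for $(a_j,\text{Alice})$ and one qubit link from $b_j$ to Bob. The links of the pair sources are qubit links. Finally, add $2k$ bit links from Alice to Bob. Call this mixed network $\cG'(\Theta)$.

Now let $T_j$ be the system that reaches Alice from the source for $(a_j,\text{Alice})$. Let $Z_j$ be the system sent from $b_j$ to Bob, and let $V_j$ be the entire input of $b_j$. Put $T=T_{\cJ}$ and $Z=Z_{\cJ}$.

\emph{Achievability.} Suppose that $\Theta$ has an $(n',n)$-solution. Steps 1--3 in the proof of Lemma~\ref{lem:code}, with $t_e$ sent over the bit links, create $n'$ EPR pairs between Alice and each $b_j$. The relays forward their halves to Bob, and Alice teleports $kn'$ qubits to him. Hence $Q(\cG'(\Theta))\ge kn'/n$.

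\emph{Converse.} Fix any code of length $n$, and let $W$ be the classical string that Alice sends to Bob. The pair $A'W$ is obtained from $T$ by a channel, which prepares the maximally entangled input and applies Alice's encoder. Applying \eqref{eq:AL} for each value of $W$, we get
\begin{align}
-H(A'|ZW)\le\tfrac12I(A';Z|W)\le\tfrac12I(A'W;Z)\le\tfrac12I(T;Z)\,.
\label{eq:coh}
\end{align}
Define $\delta\ge0$ by $I(T;Z)=2n(k-\delta)$. In particular, \eqref{eq:coh} shows that $Q\le k$.

Conditioned on the contents of all bit links between relays, the pairs $T_jZ_j$ are independent. Their joint state is thus separable, and $H(T_jZ_j)\le H(TZ)$. Subadditivity gives $H(T)+H(Z)\le H(T_j)+H(Z_j)+2n(k-1)$. It follows that
\begin{align}
I(T_j;V_j)\ge I(T_j;Z_j)\ge I(T;Z)-2n(k-1)=2n(1-\delta)\,,
\end{align}
which is \eqref{eq:local}.

The proof of Lemma~\ref{lem:unfold} applies with $F_e$ trivial and $Y_e$ a string of $2n$ bits, since the first inequality in \eqref{eq:count} still holds. A deficient unfolding with $K$ sessions therefore gives $\delta\ge1/K$, and $Q\le k-1/K$ by \eqref{eq:coh}.

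By Lemmas~\ref{lem:nontrivial} and \ref{lem:trivial}, $Q(\cG'(\Theta_w))=k$ if and only if $w$ is nontrivial. This proves (a).

\subsection{Multiple Unicast}
From $\cG(\Theta_w)$, delete Alice, Bob, the relays $c_j$, and the pair sources adjacent to the $c_j$. Declare $a_j$ the sender and $b_j$ the receiver of session $j$.

If $w$ is nontrivial, use steps 1--3 in the proof of Lemma~\ref{lem:code}, with the input of $a_j$ in place of the qubits from its deleted source. This teleports $n'$ qubits exactly in every session. By Lemma~\ref{lem:nontrivial}, the tuple $(1,\ldots,1)$ is achievable.

Conversely, suppose that this tuple is achievable. Let the input of $a_j$ be maximally entangled with a reference $T_j$, and count the preparation of this state as part of station $j$. By continuity of the entropy and data processing, there are codes that satisfy \eqref{eq:local} with $\delta$ arbitrarily small. The proof of Lemma~\ref{lem:unfold} applies unchanged, so $\Theta_w$ has no deficient unfolding. By Lemma~\ref{lem:trivial}, $w$ is nontrivial. This proves (b). \qed

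\end{document}
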